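# Learning Curves of Bounded Order Are Weibull Mixtures: Scaling Laws and the Predictability of Emergence in Semantic Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao, Chang and Hong explained the emergence of skills by iterative decoding on a skill-text graph with Poisson degrees and uniform connections. We study their learners when the language is arbitrary and unknown. A capability has *order* $w$ if a corpus confers it exactly when some $w$ or fewer of its texts do. For a Poisson number, with mean $D$, of independent texts from any distribution, we prove that the probability of lacking such a capability is exactly a mixture of the curves $e^{-yD^w}$. For the 1-skill learner with $L$ iterations and at most $k$ skills per text, $w=\sum_{i<L}(k-1)^i$, and these mixtures are precisely the limiting laws of the fraction of unlearned skills.

We then determine how well this learner's testing error at $tm$ texts can be forecast from $m$ texts, when each skill occurs at most $e^{\sqrt{\log m}}$ times on average. For fixed $k\ge2$, $L$ and $t$, the minimax error is $m^{-\min(1/2,\,t^{-w})+o(1)}$. The forecasting horizon is $t\asymp(\log m)^{1/w}$. For the learner run to the end, with $k$ and $t>1$ fixed, the minimax error passes from $0$ to $1/2$ as the number of texts needed to derive a skill crosses $\log_t\log m$.

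**Index Terms.** Emergence of capabilities, scaling laws, iterative decoding, complete monotonicity, monotone DNF, unseen species.

## I. Introduction

Large language models are planned by extrapolation. Small training runs are fitted with a scaling law, and the law is read off at the intended size [1], [2]. Wei et al. [3] call an ability emergent when it is absent at small scale and present at large scale, so that extrapolation misses it. Two questions lie behind this practice. Which curves can a learning process produce? How far can such a curve be predicted from its beginning?

Several theories compute the curve of a specified language. Hutter [4] and Michaud et al. [5] let pieces of knowledge be learned separately and obtain power laws from power-law frequencies. Arora and Goyal [6] let one text require several skills. Our starting point is the work of Liao, Chang and Hong [7], who added a learning process. Their 1-skill learner acquires a skill from any text whose other skills it already knows. With Poisson degrees and uniform connections, density evolution gives a testing error that can jump. Darling and Norris [8] had analyzed the same process on random hypergraphs, and Nayak and Varshney [9] later used it to study compute-optimal scaling. In [7]–[9] the distribution of texts is given, so the threshold can be calculated in advance.

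We keep the learning process of [7] and let the distribution be arbitrary and unknown. A corpus always consists of a Poisson number of independent texts. The results are these.

(i) **A Universal Form for Scaling Laws:** In every language, every learning curve of order $w$ is a mixture of Weibull curves of shape $w$,
$$F(D)=\int e^{-yD^w}\,\nu(dy),\qquad \nu\ge0$$
(Theorem 6). The identity is exact, however the texts and skills overlap.

(ii) **An Identity for Set Systems:** Every monotone DNF of width $w$ has, at all biases simultaneously, the same probability of being satisfied as a random number of disjoint terms of size $w$ (Theorem 5). This is the reason for (i).

(iii) **All Scaling Laws of the 1-Skill Learner:** With $L$ iterations and at most $k\ge2$ skills per text, the order is $w=\sum_{i<L}(k-1)^i$. After a choice of unit for $D$, the limiting curves for the fraction of unlearned skills are exactly the mixtures in (i) of mass at most one (Theorem 9).

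(iv) **The Forecasting Horizon:** Fix $k$ and $L$, and let each skill occur at most $e^{\sqrt{\log m}}$ times on average in $m$ texts. For fixed $t\ge1$, the minimax error in forecasting this learner's testing error at $tm$ texts is $m^{-\min(1/2,t^{-w})+o(1)}$. It tends to $0$ if $t^w\ll\log m$ and to $1/2$ if $t^w\gg\log m$ (Theorem 13).

(v) **A Threshold for Unpredictable Emergence:** Under the same bounds on texts and skills, fix $t>1$ and run the 1-skill learner to the end. Suppose that the skills it learns, apart from a negligible share, can be derived from $w$ texts each. Consistent forecasts exist if $w-\log_t\log m\to-\infty$. If this difference tends to $+\infty$, no forecaster beats the constant guess $1/2$ in the worst case, asymptotically (Theorem 14).

Two earlier results are close to (i) and (ii). Birnbaum, Esary and Marshall [10] characterized the limiting lifetime laws of monotone systems of exponential components, with no bound on the width. Scheder and Tan [11] gave asymptotically sharp bounds on the first derivative at bias $1/2$ for formulas of bounded width. Theorem 5 controls all derivatives at all biases.

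The closest work to (iv) and (v) concerns unseen species [12], where one observation suffices for a discovery, so that $w=1$. Orlitsky, Suresh and Wu [13] established the horizon $\log m$, and Polyanskiy and Wu [14] found the exponent $\min(1/2,1/t)$. Eriksson [15] improved the logarithmic factors and treated set-valued observations. Brown and Grabovsky [16] studied the extrapolation of completely monotone functions from noisy values. Our three-lines estimate and first pair of priors follow the method of [14], and our second pair uses moment matching as in [17]. The new part is a reduction in both directions between learning of order $w$ and that classical problem, with $t^w$ in place of $t$.

Sections II and III define the languages and learners. Section IV derives the mixture law, and Section V proves its converse. Section VI applies it to forecasting, and Section VII lists open questions.

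## II. Semantic Languages

### A. Definition of a Semantic Language

We use the notion of [7], omit the tokens, and add a distribution.

**Definition 1 (Semantic Language).** A semantic language consists of a countable set of texts $\mathcal T$, a countable set of skills $\mathcal S$, a map $\phi$ assigning a finite set of skills to each text, and a probability distribution $P$ on $\mathcal T$.

A *corpus* is a finite multiset of texts. Repeated texts count as different members.

### B. Sampling

We use up to three assumptions.

- **(S1)** (Poisson sampling) The corpus $X_D$ consists of a Poisson number, with mean $D$, of independent texts with law $P$.
- **(S2)** (Bounded texts) $|\phi(x)|\le k$ for every text $x$, where $k\ge2$.
- **(S3)** (Sparsity at size $m$) $mP\{x:s\in\phi(x)\}\le\Delta$ for every skill $s$, where $m,\Delta\ge1$.

Assumption (S1) is in force throughout, while (S3) is needed only in Section VI. Under (S1), the multiplicities of different texts are independent Poisson variables. Keeping each member of $X_D$ independently with probability $p$ gives a copy of $X_{pD}$. Logarithms are natural unless a base is shown.

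## III. Abstract Learners

### A. Monotone Learners

**Definition 2 (Monotone Learner).** A monotone learner assigns to each text $x$ and each set $K$ of learned skills a set $\Psi(x,K)$ with
$$K\cap\phi(x)\subseteq\Psi(x,K)\subseteq\phi(x).$$
This set is increasing in $K$ and depends on $K$ only through $K\cap\phi(x)$. Training on a corpus $X$ gives
$$K_0=\emptyset,\qquad K_{i+1}=K_i\cup\bigcup_{x\in X}\Psi(x,K_i),\qquad K_\infty=\bigcup_iK_i .$$

The *1-skill learner* has $\Psi(x,K)=\phi(x)$ if $|\phi(x)\setminus K|\le1$, and learns nothing from $x$ otherwise. The 2-skill and near-far learners of [7] are also monotone.

After $L$ iterations, the *testing error* is
$$\epsilon(D)=\Pr\big(\phi(x)\not\subseteq K_L(X_D)\big),$$
where $x\sim P$ is a fresh text. If $\mathcal S$ is finite, the expected fraction of learned skills is $\zeta(D)=\mathbb E|K_L(X_D)|/|\mathcal S|$.

### B. The Order of a Capability

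**Definition 3 (Order).** A capability is a function $f$ from corpora to $\{0,1\}$. It has order $w\ge1$ if, for every $X$,
$$f(X)=\max\{f(A):A\subseteq X,\ |A|\le w\}.$$
A sub-corpus $A$ with $|A|\le w$ and $f(A)=1$ is a *certificate*. A *learning curve of order $w$* is a function $F(D)=\Pr(f(X_D)=0)$ for such an $f$, or a countable convex combination of these functions.

The definition is not tied to iterative decoding. For any fixed language model and question, the event that some $w$ or fewer documents of the corpus elicit the right answer when placed in the context has order $w$.

We now bound the order of a monotone learner under (S2). By induction, each $K_i$ is increasing in the corpus. Suppose that each skill in $K_i(X)$ lies in $K_i(A)$ for some $A\subseteq X$ with $|A|\le w_i$, starting from $w_0=0$.

A skill $s\in K_{i+1}(X)\setminus K_i(X)$ belongs to $\Psi(x,K_i(X))$ for some $x\in X$, and $\phi(x)\cap K_i(X)$ has at most $k-1$ elements. Collect $x$ and a certificate for each of these elements. By monotonicity, this sub-corpus teaches $s$ by iteration $i+1$. We may therefore take $w_{i+1}=1+(k-1)w_i$, which proves the next statement.

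**Proposition 4.** Assume (S2), consider any monotone learner, and put
$$w(k,L)=1+(k-1)+\dots+(k-1)^{L-1}.\tag{1}$$
For every set $U$ of skills, the capability "$U\cap K_L\neq\emptyset$" has order $w(k,L)$. For every text $x$, the capability "$\phi(x)\subseteq K_L$" has order $k\,w(k,L)$.

The factor $k$ can be removed at the price of signs, because
$$\mathbf 1\{\phi(x)\not\subseteq K\}=\sum_{\emptyset\ne U\subseteq\phi(x)}(-1)^{|U|+1}\,\mathbf 1\{U\cap K=\emptyset\}.\tag{2}$$

## IV. The Form of a Scaling Law

### A. A Fixed Corpus

Let $\mathcal H$ be a family of subsets of a finite set $V$, each of size at most $w$. Let $V_p$ contain each element of $V$ independently with probability $p$, and define the polynomial
$$\Phi_{\mathcal H}(p)=\Pr(V_p\text{ contains no member of }\mathcal H).$$

Let $\mathcal C_j$ be the set of finite nonnegative combinations of functions $p^a\Phi_{\mathcal H}(p)$. Here $a$ is an integer with $0\le a\le jw$, and $(V,\mathcal H)$ ranges over *all* families as above. Every function in $\mathcal C_j$ is nonnegative on $[0,1]$. We show in four steps that these cones control every derivative of $\Phi_{\mathcal H}$ in the variable $p^w$.

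(i) *One derivative.* The Margulis–Russo formula, obtained by differentiating in one coordinate at a time, gives
$$-p\,\Phi_{\mathcal H}'(p)=\sum_{v\in V}\Pr\big(V_p\text{ contains a member, and }V_p\setminus\{v\}\text{ contains none}\big).$$
List the members as $e_1,e_2,\dots$. As in [18], split each event according to the first member $e_i$ contained in $V_p$. This member must contain $v$. The resulting event says that $e_i\subseteq V_p$, and that $V_p$ contains no earlier member and no member avoiding $v$.

On the ground set $V\setminus e_i$, put
$$\mathcal H_{v,i}=\{e_l\setminus e_i:\ l<i\text{ or }v\notin e_l\}.$$
Its members again have size at most $w$. Therefore
$$-p\,\Phi_{\mathcal H}'(p)=\sum_i\sum_{v\in e_i}p^{|e_i|}\,\Phi_{\mathcal H_{v,i}}(p)\in\mathcal C_1.\tag{3}$$

(ii) *Closure.* For $0\le a\le jw$, equation (3) gives
$$\Big(jw-p\frac{d}{dp}\Big)\big(p^a\Phi_{\mathcal H}\big)=(jw-a)\,p^a\Phi_{\mathcal H}+p^a\big(-p\,\Phi_{\mathcal H}'\big)\in\mathcal C_{j+1}.$$
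So the operator $jw-p\,d/dp$ maps $\mathcal C_j$ into $\mathcal C_{j+1}$.

(iii) *All derivatives.* Put $u=p^w$, $h(u)=\Phi_{\mathcal H}(u^{1/w})$ and $h_j=(-u)^jh^{(j)}(u)$. Then
$$h_{j+1}=\Big(j-u\frac d{du}\Big)h_j=\frac1w\Big(jw-p\frac d{dp}\Big)h_j .$$
Since $h_0\in\mathcal C_0$, step (ii) gives $h_j\in\mathcal C_j$ for every $j$. In particular $(-1)^jh^{(j)}(1)\ge0$.

(iv) *Expansion.* The function $h$ is a polynomial in $u^{1/w}$, so it is analytic in the disc $|u-1|<1$. There it equals $\sum_ja_j(1-u)^j$, with $a_j=(-1)^jh^{(j)}(1)/j!\ge0$. Monotone convergence extends the equality to $u=0$.

We have proved the identity on which the rest of the paper depends.

**Theorem 5.** For every finite family $\mathcal H$ of sets of size at most $w$, there are unique numbers $a_j\ge0$, with $\sum_ja_j=\Phi_{\mathcal H}(0)\le1$, such that
$$\Phi_{\mathcal H}(p)=\sum_{j\ge0}a_j\,(1-p^w)^j,\qquad0\le p\le1.\tag{4}$$

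The function $(1-p^w)^j$ is the curve of $j$ disjoint sets of size $w$. Thus $(a_j)$ is the law of an *effective number of disjoint certificates*. For the three edges of a triangle,
$$1-3p^2+2p^3=\tfrac34(1-p^2)^2+\tfrac18(1-p^2)^3+\cdots.$$

Theorem 5 also shows that disjoint families have the steepest curves. Let $0<p<1$ and $q=1-p^w$. Differentiating (4) and applying Jensen's inequality to $z\log(1/z)$ gives
$$-\Phi_{\mathcal H}'(p)\le\frac{wp^{w-1}}{q\log(1/q)}\;\Phi_{\mathcal H}(p)\log\frac1{\Phi_{\mathcal H}(p)},$$
with equality for every family of disjoint sets of size $w$.

### B. A Sampled Corpus

Let $f$ have order $w$ and learning curve $F$. Write $a_j(X)$ for the coefficients in (4) when $V=X$ and $\mathcal H$ is the family of certificates in $X$. Thinning gives, for every $m>0$,
$$F(pm)=\sum_{j\ge0}\mathbb E\,a_j(X_m)\,(1-p^w)^j,\qquad0\le p\le1.\tag{5}$$
Hence $h(u)=F(u^{1/w})$ satisfies $(-1)^jh^{(j)}\ge0$ on $(0,m^w)$ for all $j$. As $m$ is arbitrary, this holds on $(0,\infty)$.

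Bernstein's theorem [19, XIII.4] states that a bounded function with this property is the Laplace transform of a unique nonnegative measure on $[0,\infty)$, of mass $h(0+)$. Taking convex combinations, and using Proposition 4 and (2), we obtain the general form of the scaling law.

**Theorem 6.** In every language, every learning curve of order $w$ can be written uniquely as
$$F(D)=\int_{[0,\infty)}e^{-yD^w}\,\nu(dy),\qquad D\ge0,\tag{6}$$
with $\nu$ a nonnegative measure of mass at most one.

Under (S2), for any monotone learner with $L$ iterations, $1-\zeta$ has this form with $w=w(k,L)$. The testing error $\epsilon$ has this form with shape $k\,w(k,L)$. It also has it with shape $w(k,L)$ for a signed measure of total variation at most $2^k$.

For a finite signed measure $\sigma$ on $[0,\infty)$, define the sequence $c(\sigma)$ by
$$c_j(\sigma)=\int e^{-y}\frac{y^j}{j!}\,\sigma(dy).$$
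Rescale the measure in (6) so that $F(tm)=\int e^{-yt^w}\nu_m(dy)$. Expanding $e^{-yp^w}$ in powers of $1-p^w$ and comparing with (5) gives
$$\mathbb E\,a_j(X_m)=c_j(\nu_m).\tag{7}$$
The effective number of certificates is therefore a mixed Poisson variable, like the count of a species in a sample.

### C. Consequences

(i) *Steepness.* By Hölder's inequality, $\log F$ is convex in $D^w$ unless $F\equiv0$. In particular $F(tD)\ge F(D)^{t^w}$ for $t\ge1$. Lowering the error from $0.9$ to $0.1$ takes at least $21^{1/w}$ times as much data.

(ii) *No phase transition at bounded order.* Measures of mass at most one are compact for vague convergence. Hence every pointwise limit on $R>0$ of rescaled curves $F_n(RD_n)$ of order $w$ again has the form (6). It extends analytically, with modulus at most one, to the sector $|\arg R|<\pi/(2w)$. A jump such as the one in [7], or a singularity in any derivative, requires unbounded order.

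(iii) *Power laws.* Let $C,\gamma>0$. By Karamata's Tauberian theorem [19, XIII.5], $F(D)-F(\infty)\sim CD^{-\gamma}$ if and only if
$$\nu((0,y])\sim \frac{Cy^{\gamma/w}}{\Gamma(1+\gamma/w)}\qquad\text{as }y\downarrow0.$$
Models such as [4], [5] assume that the curve is a sum over separately learned pieces. Theorem 6 shows that a decomposition of this kind exists at bounded order even when skills depend strongly on one another.

## V. Every Mixture Occurs

### A. Graded Languages

**Definition 7 (Graded Language).** A language is graded if each skill has a level in $\{1,\dots,L\}$ and each text with a nonempty skill set is of one of two kinds.

- A *rule* has one *head* skill of some level $i$ and a *body* of $k-1$ skills of level $i-1$. The body is empty when $i=1$.
- A *probe* has two skills, both of level $L$.

Each skill of level below $L$ must be the head of exactly one rule, possibly of probability zero.

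A skill is *derivable* from $X$ if it is the head of a rule in $X$ whose body skills are all derivable. Run the 1-skill learner, and suppose that, for some $i<L$, the set $K_i$ consists of the derivable skills of level at most $i$. This is true for $i=0$.

A probe has two novel skills and teaches nothing. If the head of a rule is in $K_i$, that rule is its only rule, so the body is in $K_i$ too and nothing is novel. If the head is not in $K_i$, the rule can teach only its head, and does so exactly when the body lies in $K_i$. The description therefore passes to $K_{i+1}$.

**Lemma 8.** For the 1-skill learner in a graded language and $i\le L$, the set $K_i$ consists of the derivable skills of level at most $i$.

The *standard tree* is the complete $(k-1)$-ary rooted tree with $L$ levels. Its nodes are skills, with the leaves at level 1. Each node heads one rule, whose body consists of its children. There are $w=w(k,L)$ rules. A copy of the tree is *complete* in a corpus if all its rules occur there.

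### B. The Construction

Fix $y_1,\dots,y_n>0$, a small $\lambda>0$ and a large integer $M$. For each $i$, take $N_i=\lfloor y_i\lambda^{-w}\rfloor$ disjoint copies of the standard tree with the root and its rule removed. Add $M$ roots, and join every root to every copy by a new rule. Make all texts equally likely, and let $D_0$ be $\lambda$ times the number of texts.

At size $RD_0$, each text occurs independently with probability $1-e^{-\lambda R}$. The $N_i$ trees below a given root share no texts. By Lemma 8, this root remains unlearned with probability
$$\big(1-(1-e^{-\lambda R})^w\big)^{N_i},$$
which tends to $e^{-y_iR^w}$ as $\lambda\to0$.

Letting $M\to\infty$ first makes almost all skills roots. So $1-\zeta(RD_0)$ approaches $n^{-1}\sum_ie^{-y_iR^w}$. Every measure of mass at most one is a vague limit of such empirical measures, the missing mass being sent to infinity. All these limits are locally uniform in $R>0$, since the functions are monotone and the limits are continuous. A diagonal sequence gives the "if" part below, and Section IV-C(ii) gives the "only if" part.

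**Theorem 9.** Fix $k\ge2$ and $L\ge1$, and consider the 1-skill learner with $L$ iterations. A function on $(0,\infty)$ is a pointwise limit of curves $R\mapsto1-\zeta(RD_0)$, over finite languages satisfying (S2) and units $D_0>0$, if and only if it equals
$$\int e^{-yR^{w(k,L)}}\nu(dy)$$
for a nonnegative measure $\nu$ of mass at most one.

## VI. Application to Forecasting Emergence

### A. The Forecasting Problem

**Definition 10 (Forecaster).** A forecaster sees $X_m$, including the skill set of each text, and outputs an estimate $\hat\epsilon$ of $\epsilon(tm)$, where $t\ge1$. It knows $m$, $t$, the learner and a class containing the language. The *minimax error* of the class is
$$\inf_{\hat\epsilon}\ \sup\ \mathbb E|\hat\epsilon-\epsilon(tm)|,$$
where the supremum is over its languages.

The constant guess $1/2$ shows that the minimax error is at most $1/2$.

To treat the 1-skill learner run to the end, define
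$$K^{(w)}(X)=\bigcup_{A\subseteq X,\ |A|\le w}K_\infty(A).$$
These are the skills that can be learned from at most $w$ of the texts. The capability "$U\cap K^{(w)}\ne\emptyset$" has order $w$. Each text teaches at most once, so $K_\infty(A)=K_w(A)$ in this union.

Given $m$ and $t$, call a language *$w$-shallow* if, for a fresh text $x$,
$$\Pr\big(\phi(x)\subseteq K_\infty(X_{tm}),\ \phi(x)\not\subseteq K^{(w)}(X_{tm})\big)\le1/\log m.$$

### B. A Forecaster

Assume (S2) and (S3). Let $K$ be either $K_L$ for a monotone learner, with $w=w(k,L)$, or $K^{(w)}$, in which case we put $L=w$. Write $\epsilon_K$ for the testing error of $K$. Fix $0<\delta\le1/2$ and put $T_1=(t/(1-\delta))^w$.

(i) *The statistic.* Split $X_m$ at random into independent Poisson corpora $X'$ and $X''$ of mean sizes $m'=(1-\delta)m$ and $\delta m$. For a text $x$, expand the probability that $x$ is not understood after training on a $p$-thinning of $X'$ as
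$$\sum_ja_j(X',x)(1-p^w)^j.$$
By (2) and Theorem 5, $\|a(X',x)\|_2\le\|a(X',x)\|_1\le2^k$. Set
$$\hat a=\frac1{\delta m}\sum_{x\in X''}a(X',x),\qquad\bar a(X')=\sum_xP(x)\,a(X',x).$$

By (2) and (7), there is a signed measure $\nu$ of total variation at most $2^k$ with
$$\mathbb E\hat a=c(\nu),\qquad\epsilon_K(tm)=\int e^{-T_1y}\,\nu(dy).$$
Choose a signed measure $\hat\nu$ of total variation at most $2^k$ that minimizes $\|c(\hat\nu)-\hat a\|_2$ to within $1/m$. The choice can be made from a fixed countable set, since $\ell^2$ is separable. Output $\hat\epsilon=\int e^{-T_1y}\hat\nu(dy)$.

(ii) *The effect of one text.* For a text $z$, put $B_0=\emptyset$ and $B_1=\phi(z)$. Obtain $B_{i+1}$ from $B_i$ by adding the skills of all texts of $X'$ that meet $B_i$.

For every $A\subseteq X'$, the sets $K_i(A)$ and $K_i(A+z)$ agree outside $B_i$. This follows by induction, because a skill outside $B_{i+1}$ lies only in texts that avoid $B_i$. Hence $K(A)$ and $K(A+z)$ agree outside $B_L$. By uniqueness in (4), $a(X'+z,x)=a(X',x)$ unless $\phi(x)$ meets $B_L$. Assumption (S3) now gives
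$$\|\bar a(X'+z)-\bar a(X')\|_2\le2^{k+1}|B_L|\,\Delta/m.$$

Given the texts that meet $B_{i-1}$, the number of further texts meeting $B_i$ is Poisson with mean at most $\Delta|B_i|$. So $\mathbb E|B_{i+1}|^2\le(3k\Delta)^2\,\mathbb E|B_i|^2$, and
$$\mathbb E|B_L|^2\le k^2(3k\Delta)^{2L-2}.$$

(iii) *Variance.* The Poisson Poincaré inequality [20, Ch. 18] states that, for square-integrable $Z$,
$$\operatorname{Var}Z(X')\le m'\sum_zP(z)\,\mathbb E\big(Z(X'+z)-Z(X')\big)^2.$$
Apply it to each coordinate of $\bar a$ and sum. Step (ii) yields $\mathbb E\|\bar a-c(\nu)\|_2^2\le4^k(3k\Delta)^{2L}/m$.

Given $X'$, the Poisson sum $\hat a$ has mean $\bar a$ and total variance at most $4^k/(\delta m)$. Also $\|c(\hat\nu-\nu)\|_2\le2\|\hat a-c(\nu)\|_2+1/m$. With $\sigma=2^{-k-1}(\hat\nu-\nu)$ and $\eta=\|c(\sigma)\|_2$, we get
$$\mathbb E\eta\le2(3k\Delta)^L/\sqrt{\delta m}.\tag{8}$$

(iv) *Continuation.* The function $h(u)=\int e^{-uy}\sigma(dy)$ is analytic and bounded by one for $\operatorname{Re}u>0$. For $|1-u|<1$ it equals $\sum_jc_j(\sigma)(1-u)^j$. By the Cauchy–Schwarz inequality,
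$$|h(1/z)|\le\frac{\eta}{\sqrt{1-|1-1/z|^2}}=\frac{\eta\,|z|}{\sqrt{2\operatorname{Re}z-1}},\qquad\operatorname{Re}z>\tfrac12 .$$

Take $\beta\in(1/2,1]$ with $\beta T_1\ge1$. The function $h(1/z)/(1+z)$ is bounded by one in the right half-plane, and by $\eta/\sqrt{2\beta-1}$ on the line $\operatorname{Re}z=\beta$. Hadamard's three-lines theorem at $z=1/T_1$ gives
$$|h(T_1)|\le2\big(\eta/\sqrt{2\beta-1}\big)^{1/(\beta T_1)}.$$
The exponent is at most one, so Jensen's inequality and (8) give the following bound.

**Proposition 11.** Under (S2) and (S3), with $K$, $\delta$, $T_1$ and $\beta$ as above,
$$\mathbb E|\hat\epsilon-\epsilon_K(tm)|\le2^{k+2}\left(\frac{4(3k\Delta)^{2L}}{\delta(2\beta-1)\,m}\right)^{1/(2\beta T_1)}.\tag{9}$$

This forecaster uses only the pass-or-fail results of training on sub-corpora. The lower bounds below also apply to forecasters that inspect the whole skill-text graph.

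### C. Languages That Hide Their Certificates

A complete tree is much rarer than its fragments, and the fragments could reveal how many trees will be complete later. We now construct languages in which they reveal nothing.

In this subsection and the next, $m\to\infty$, $\ell=\log m$ and $\Delta=e^{\sqrt\ell}$. We assume $1\le t\le\ell^2$, and that the standard tree has $w\le(\log\ell)^2$ rules, numbered by $[w]$. Put
$$n=\lceil m/\Delta\rceil,\quad G=\Delta^{1/10},\quad\lambda=\frac1{t\ell},\quad p=1-e^{-\lambda},\quad T=\Big(\frac{1-e^{-\lambda t}}p\Big)^w.$$
The ratio in the last bracket lies between $t(1-1/(2\ell))$ and $t$. Hence $T=(1-o(1))t^w$.

Call probability measures $\pi_0,\pi_1$ on $[0,\ell^4]$ *confusable* if the $n$-fold products of the laws $c(\pi_0)$ and $c(\pi_1)$ are at total variation distance $o(1)$. Their *gap* is
$$g=\Big|\int e^{-Ty}\,(\pi_0-\pi_1)(dy)\Big|.$$

Fix a confusable pair, a prior $\pi\in\{\pi_0,\pi_1\}$, and $\alpha\in[1/4,1-1/\ell]$. We build a random graded language from $n$ independent blocks with disjoint skills. Block $i$ has three parts.

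- Draw $y$ from $\pi$. For each nonempty $I\subseteq[w]$, take an independent Poisson number of copies of the standard tree, said to be of type $I$, with mean
$$\mu_I(y)=p^{-w}\Big(\ell^4\,\mathbf 1\{I\ne[w]\}+y\,(p-1)^{w-|I|}\Big)\ge0.\tag{10}$$
All copies share a root $r_i$ and nothing else. In a copy of type $I$, the rules in $I$ have probability $\lambda/m$ each, and the others have probability zero.
- Add a separate standard tree with root $r_i'$, whose rules have probability $\ell^2/m$ each.
- Add the probe $\{r_i,r_i'\}$, with probability $\alpha/n$.

One text with no skills takes the remaining probability. The rules and non-root skills of the copies get independent random names, from a pool so large that a repetition has probability $o(1)$.

(i) *The language is admissible.* The number of copies in a block is dominated by a Poisson variable with mean
$$2^{w+1}\ell^4p^{-w}=e^{O((\log\ell)^3)}=\Delta^{o(1)}.$$
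Let $W_i$ be $m$ times the total probability of the rules in block $i$. For large $m$ we have $\mathbb EW_i^2\le G$. The Poisson tail bound gives $\max_iW_i\le G$ with probability $1-o(1)$.

On this event the rules have total probability at most $nG/m=o(1/\ell)$, so the empty text has probability at least $1/(2\ell)$. Each skill has mean degree at most $\alpha\Delta+G\le\Delta$. Thus (S2) and (S3) hold.

(ii) *Fragments carry no information.* The *pattern* of a copy is the set of its rules that occur in $X_m$. Given $y$, the numbers of copies with the various nonempty patterns $S$ are independent Poisson variables, with means
$$\sum_{I\supseteq S}\mu_I(y)\,p^{|S|}(1-p)^{|I|-|S|}.$$
By (10) and the binomial theorem, the coefficient of $y$ in this mean is
$$p^{|S|-w}\sum_{I\supseteq S}(p-1)^{w-|I|}(1-p)^{|I|-|S|}=\mathbf 1\{S=[w]\}.$$
The number of complete copies is therefore Poisson with mean $y$, and the joint law of all other pattern counts does not depend on $y$.

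Given the pattern counts, the nonempty texts are generated without reference to $\pi$. A rule in a pattern has a Poisson($\lambda$) multiplicity conditioned to be positive, the names are random, and the other nonempty texts have fixed probabilities. By confusability, the nonempty part of $X_m$ has the same law under both priors, up to $o(1)$ in total variation.

(iii) *The empty text does not help.* Given the language, its count is an independent Poisson variable with mean $m(1-\alpha)-W$, where $W=\sum_iW_i$.

The law $c(\pi)$ has mean $\int y\,d\pi$ and variance at most $2\ell^8$. So confusability and Chebyshev's inequality force the means of $\pi_0$ and $\pi_1$ to differ by at most $G/\sqrt n$ for large $m$. Moreover, $\mathbb EW_i$ is an affine function of this mean, with slope at most $G$ in absolute value. Let $\bar W$ be the mean of $W$ under $\pi_0$. Under either prior,
$$\mathbb E|W-\bar W|\le\sqrt{nG}+G^2\sqrt n=o\big(\sqrt{m/\ell}\big).$$

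Poisson laws with means $\mu\le\mu'$ are within $(\mu'-\mu)/\sqrt\mu$ in total variation. We may thus replace $W$ by $\bar W$ at a cost of $o(1)$. The two laws of the whole corpus $X_m$ are consequently at distance $o(1)$.

(iv) *The future error.* For the random language, $\epsilon(tm)$ is a sum of $n$ independent contributions, the $i$th being at most $\alpha/n+W_i/m$. We define these through independent Poisson multiplicities even on the exceptional event of step (i). The standard deviation of the sum is at most $2/\sqrt n$.

By Lemma 8, $r_i\in K_L$ exactly when one of its copies is complete. Given $y$, the number of complete copies at size $tm$ is Poisson with mean $yT$. The skill $r_i'$ is learned except with probability at most $we^{-\ell^2}$. Hence the mean of $\epsilon(tm)$ is
$$\theta(\pi,\alpha)=\alpha\int e^{-Ty}\pi(dy)+\theta'(\pi)+O(we^{-\ell^2}).\tag{11}$$
Here $\theta'(\pi)=o(1)$ comes from test texts that are rules. It does not depend on $\alpha$, because probes teach nothing in the first $L$ iterations.

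For the learner run to the end, keep $r_i'$ but remove its tree. If no copy is complete, Lemma 8 gives $K_L=K_{L-1}$ in the block, so learning has stopped and the probe is not understood. If a copy is complete and the probe occurs in the corpus, both $r_i$ and $r_i'$ are learned from $w+1$ texts. The probe is missing with probability at most $e^{-\alpha m/n}=o(1)$, and then $r_i'$ is not learned. Thus (11) holds with error $o(1)$. Since the rules have total probability $o(1/\ell)$, the admissible languages are $(w+1)$-shallow.

(v) *Comparison of the priors.* Put $\theta_j=\theta(\pi_j,\alpha)$ and $d=|\theta_0-\theta_1|$. Every estimate satisfies
$$\min(|\hat\epsilon-\theta_0|,d)+\min(|\hat\epsilon-\theta_1|,d)\ge d.$$
By step (iii), the expectations of these two terms under their respective priors sum to at least $(1-o(1))d$. By steps (i) and (iv), each expectation is at most the forecaster's worst-case error plus $2/\sqrt n+o(d)$. The minimax error is therefore at least
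$$(1-o(1))\,d/2-2/\sqrt n.$$

If $g\to1$, take $\alpha=1-1/\ell$, so that $d\to1$. If $g\sqrt n\to\infty$, use (11) for $L$ iterations. The values of $\theta_0-\theta_1$ at $\alpha=1/4$ and $\alpha=1/2$ differ by $(1+o(1))g/4$, so one of the two choices gives $d\ge g/9$. We record the outcome.

**Proposition 12.** Let $\pi_0,\pi_1$ be confusable with gap $g$, under the standing assumptions of this subsection. Consider the 1-skill learner and languages satisfying (S2) and (S3).

(a) If $g\to1$, the minimax error with $L$ iterations tends to $1/2$. The same holds for the learner run to the end, over $(w+1)$-shallow languages.

(b) If $g\sqrt n\to\infty$, the minimax error with $L$ iterations is at least $g/20$ for large $m$.

### D. Two Pairs of Priors

*A pair for fixed $t$ and $w$.* We use the following classical facts [21] about the Bessel function $J_0$ and the Laguerre polynomials $\mathsf L_j$. For $x,\kappa\ge0$, $u>0$ and $|z|<1$,
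$$|J_0(x)|\le1,\qquad\int_0^\infty e^{-uy}J_0(2\sqrt{\kappa y})\,dy=\frac{e^{-\kappa/u}}u,$$
$$|\mathsf L_j(x)|\le e^{x/2},\qquad\sum_j\mathsf L_j(x)z^j=\frac{e^{-xz/(1-z)}}{1-z}.$$

Take $b=1/\ell$ and $\kappa=\ell+1$, and define
$$\pi_0(dy)=be^{-by}dy,\qquad\sigma(dy)=J_0(2\sqrt{\kappa y})\,\pi_0(dy),\qquad\pi_1=\frac{\pi_0+\sigma}{1+e^{-\kappa/b}}.$$
The Laplace transform of $\sigma$ is $b\,e^{-\kappa/(u+b)}/(u+b)$, so $\pi_1$ is a probability measure. Setting $u=1-z$, using $\kappa/(1+b)=\ell$, and comparing coefficients gives
$$c_j(\sigma)=c_j(\pi_0)\,e^{-\ell}\,\mathsf L_j(\ell).$$

Hence $c_j(\pi_1)/c_j(\pi_0)=1+O(m^{-1/2})$ uniformly in $j$. The $\chi^2$-divergence is $O(1/m)$ and $n=o(m)$, so the $n$-fold products are at distance $o(1)$. Conditioning on $[0,\ell^4]$ changes each prior by $O(e^{-\ell^3})$. The resulting pair is confusable, with
$$g=\frac b{T+b}\,e^{-\kappa/(T+b)}+O(e^{-\ell^2})=m^{-t^{-w}+o(1)}.\tag{12}$$

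*A pair for $t^w/\ell\to\infty$.* Put $N=\lceil12\ell\rceil$ and $y_1=(T\ell)^{-1/2}$. Markov's inequality for a polynomial $q$ of degree at most $N$ states that $\max|q'|\le(2N^2/\ell)\max|q|$ on $[0,\ell]$. So the functional $q\mapsto q(y_1)-q(0)$ has norm $O(y_1\ell)=o(1)$.

By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\sigma_+-\sigma_-$ on $[0,\ell]$ of total variation $o(1)$. Its two parts have equal mass. Let $\pi_0$ and $\pi_1$ be the normalizations of $\delta_0+\sigma_+$ and $\delta_{y_1}+\sigma_-$, where $\delta_y$ is the unit mass at $y$. Their first $N$ moments agree. Expanding $e^{-y}$ gives
$$\|c(\pi_0)-c(\pi_1)\|_1\le2\sum_{r>N}\frac{(2\ell)^r}{r!}\le2^{1-N}=o(1/n).$$
The pair is confusable. Since $Ty_1\to\infty$, its gap tends to one.

### E. The Horizon and the Threshold

Fix $k$ and $L$, and first fix $t$. In (9), take $\beta=\max(1/T_1,\,1/2+\delta)$. The base is $m^{-1+o(1)}$, and the exponent tends to $\min(1/2,t^{-w})$ as $\delta\to0$. This gives the upper bound.

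If $t^w>2$, Proposition 12(b) and (12) give the matching lower bound. If $t^w\le2$, give the empty text probability $1/2\pm m^{-1/2}$ and spread the rest evenly over $\lceil m\rceil$ disjoint pairs of skills. Nothing is ever learned, so the two testing errors differ by $2m^{-1/2}$. The two laws of $X_m$ have bounded Kullback–Leibler divergence, and Le Cam's two-point bound gives an error of order $m^{-1/2}$.

Now let $t$ vary. If $t^w=o(\log m)$, the bound (9) with $\delta=1/2$ and $\beta=1$ tends to zero. If $t^w/\log m\to\infty$ and $t\le(\log m)^2$, apply Proposition 12(a) to the second pair of priors.

For larger $t$, choose $m_1\ge m$ with $m_1(\log m_1)^2=tm$. By thinning, a forecaster from size $m$ gives one from size $m_1$. A language that is sparse at size $m_1$ is sparse at size $m$, since $e^{\sqrt{\log m}}/m$ decreases. So this case reduces to the previous one.

**Theorem 13.** Fix $k\ge2$ and $L\ge1$, and let $w=w(k,L)$. Consider the 1-skill learner with $L$ iterations and all languages satisfying (S2) and (S3) with $\Delta=e^{\sqrt{\log m}}$. As $m\to\infty$:

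(a) For every fixed $t\ge1$, the minimax error is $m^{-\min(1/2,\;t^{-w})+o(1)}$.

(b) The minimax error tends to $0$ if $t^w/\log m\to0$, and to $1/2$ if $t^w/\log m\to\infty$.

The upper bounds hold for every monotone learner.

Finally, fix $t>1$ and run the 1-skill learner to the end. Suppose that $t^w=o(\log m)$, so that $w=O(\log\log m)$. Apply (9) to $K^{(w)}$ with $\delta=1/(2w)$ and $\beta=1$. The base is still $m^{-1+o(1)}$ and $T_1\le2t^w$, so the bound tends to zero. In a $w$-shallow language, the testing errors of $K^{(w)}$ and $K_\infty$ at size $tm$ differ by at most $1/\log m$.

If instead $t^w/\log m\to\infty$, use the standard tree for $k=2$, which is a path, with $\min(w-1,\lfloor(\log\log m)^2\rfloor)$ rules. The resulting languages are $w$-shallow and satisfy (S2) for every $k\ge2$. Proposition 12(a) applies with the second pair of priors.

**Theorem 14.** Fix $k\ge2$ and $t>1$, and let $w=w(m)\ge1$ be an integer. Consider the 1-skill learner run to the end and all $w$-shallow languages satisfying (S2) and (S3) with $\Delta=e^{\sqrt{\log m}}$. The minimax error tends to
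$$\begin{cases}0,&\text{if }w-\log_t\log m\to-\infty,\\[2pt]1/2,&\text{if }w-\log_t\log m\to+\infty.\end{cases}$$

For example, take $t=1.01$. The proof gives two random languages whose corpora of size $m$ cannot be told apart, even with every skill labeled. With one percent more data, the testing error tends to one in the first language and to zero in the second.

## VII. Conclusions and Future Directions

The number $w$ of texts that must act together determines both the possible scaling laws and the range over which they can be predicted. At bounded order, every learning curve is a Laplace transform in $D^w$, and the 1-skill learner realizes all such curves in the limit. For the sparse languages of Section VI, forecasting by a factor $t$ has the same error exponent as the unseen species problem at the factor $t^w$. Several questions remain.

(i) **Gradient-based learners:** We have not shown that the capabilities of a trained transformer have bounded order. Learners that accumulate weak evidence from unboundedly many texts lie outside Theorem 6.

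(ii) **Other degree bounds:** Our lower bounds use constructed languages whose mean degrees grow slowly. The minimax error for constant $\Delta$, and for languages with very frequent skills, is not determined here.

(iii) **Computation:** The forecaster of Section VI-B averages over all sub-corpora, and we make no claim about its running time. An efficient way to sample from the law $(a_j)$ in (4) would be useful.

(iv) **Number of parameters:** As in [7], only the size of the corpus is scaled. A joint law for data and model size is open.

## References

[1] J. Kaplan et al., "Scaling laws for neural language models," arXiv:2001.08361, 2020.

[2] J. Hoffmann et al., "Training compute-optimal large language models," arXiv:2203.15556, 2022.

[3] J. Wei et al., "Emergent abilities of large language models," arXiv:2206.07682, 2022.

[4] M. Hutter, "Learning curve theory," arXiv:2102.04074, 2021.

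[5] E. J. Michaud, Z. Liu, U. Girit, and M. Tegmark, "The quantization model of neural scaling," in *Advances in Neural Information Processing Systems*, vol. 36, 2023.

[6] S. Arora and A. Goyal, "A theory for emergence of complex skills in language models," arXiv:2307.15936, 2023.

[7] K.-Y. Liao, C.-S. Chang, and Y.-W. P. Hong, "A mathematical theory for learning semantic languages by abstract learners," arXiv:2404.07009, 2024.

[8] R. W. R. Darling and J. R. Norris, "Structure of large random hypergraphs," *Ann. Appl. Probab.*, vol. 15, 2005.

[9] A. K. Nayak and L. R. Varshney, "An information theory of compute-optimal size scaling, emergence, and plateaus in language models," arXiv:2410.01243, 2024.

[10] Z. W. Birnbaum, J. D. Esary, and A. W. Marshall, "A stochastic characterization of wear-out for components and systems," *Ann. Math. Statist.*, vol. 37, 1966.

[11] D. Scheder and L.-Y. Tan, "On the average sensitivity and density of k-CNF formulas," in *Proc. APPROX-RANDOM*, 2013.

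[12] I. J. Good and G. H. Toulmin, "The number of new species, and the increase in population coverage, when a sample is increased," *Biometrika*, vol. 43, 1956.

[13] A. Orlitsky, A. T. Suresh, and Y. Wu, "Optimal prediction of the number of unseen species," *Proc. Natl. Acad. Sci. USA*, vol. 113, 2016.

[14] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.

[15] E. Eriksson, "The unseen species problem revisited," arXiv:2602.08769, 2026.

[16] H. J. Brown and Y. Grabovsky, "On feasibility of extrapolation of completely monotone functions," arXiv:2401.15178, 2024.

[17] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, vol. 47, 2019.

[18] R. M. Karp, M. Luby, and N. Madras, "Monte-Carlo approximation algorithms for enumeration problems," *J. Algorithms*, vol. 10, 1989.

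[19] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[20] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[21] M. Abramowitz and I. A. Stegun, *Handbook of Mathematical Functions*, chs. 9, 22 and 29. National Bureau of Standards, 1964.

## Appendix A: List of Notations

| Symbol | Meaning |
|---|---|
| $X_D$ | Poisson corpus of mean size $D$ |
| $k$, $\Delta$ | Bounds on the skills per text and on the mean degree of a skill |
| $K_L$, $K_\infty$ | Skills learned after $L$ iterations and at the end |
| $K^{(w)}$ | Skills that can be learned from at most $w$ of the texts |
| $w$, $w(k,L)$ | Order of a capability, and its value (1) for $L$ iterations |
| $\zeta$, $\epsilon$ | Expected fraction of learned skills, and testing error |
| $\Phi_{\mathcal H}$, $a_j$ | Probability of containing no member of $\mathcal H$, and its coefficients in (4) |
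| $\nu$, $c(\nu)$ | Mixing measure, and its mixed Poisson sequence |
| $m$, $t$ | Mean size of the observed corpus, and extrapolation factor |
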